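# Akaike's criterion for histograms of an arbitrary density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of a histogram by penalized maximum likelihood. Castellan's Hellinger risk bound for this procedure requires a density bounded away from zero, a moment condition and restrictions on the partitions. We remove all these assumptions and determine the smallest penalty for which such a bound holds. For regular partitions the critical multiple of the dimension is then not $1/2$ but a constant $\kappa_0\approx0.58$, so Akaike's criterion is valid for every density. For irregular partitions on a grid, and for dyadic regular partitions, we also replace the Kullback–Leibler bias in the bound by the Hellinger bias. For the family of all regular partitions this replacement is impossible.

*AMS subject classifications:* 62G05, 62G07.

*Key words and phrases:* Akaike's information criterion, Hellinger distance, Histogram, Minimal penalty, Oracle inequality.

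## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a distribution $P=s\mu$ on a probability space $(\mathbb X,\mathcal X,\mu)$, and let $P_n$ be its empirical measure. A partition $m$ with $|m|=D_m+1$ cells defines the set $\mathcal S_m$ of densities that are constant on each cell, and the histogram
$$\hat s_m=\sum_{I\in m}\frac{P_n(I)}{\mu(I)}\mathbb 1_I .$$
Given a family $\mathcal M$ of partitions, the penalized maximum likelihood estimator is $\tilde s=\hat s_{\hat m}$, where $\hat m$ minimizes
$$\mathrm{crit}(m)=P_n(-\log\hat s_m)+\mathrm{pen}(m)$$
over $\mathcal M$. The criterion of Akaike (1973), or AIC, is the case $\mathrm{pen}(m)=D_m/n$.

The reference result is Theorem 3.2 of Castellan (1999). Take weights $L_m\ge0$ such that
$$\Sigma=\sum_{m\in\mathcal M}e^{-L_mD_m}<\infty ,\tag{1.1}$$
and a penalty
$$\mathrm{pen}(m)\ge c_1\big(1+\sqrt{c_2L_m}\big)^2\,\frac{D_m}n\tag{1.2}$$
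with $c_1>1/2$ and $c_2=12$. Assume that $s\ge\rho>0$, that $S=\int s(\log s)^2d\mu<\infty$, and that all cells have measure at least $B(\log n)^2/n$. Assume also that $\mathcal M$ either has polynomially many partitions of each dimension or is built on one regular partition. Then
$$\mathbb E\,h^2(s,\tilde s)\le\frac{(2c_1)^{1/5}}{(2c_1)^{1/5}-1}\inf_{m\in\mathcal M}\{K(s,\mathcal S_m)+\mathrm{pen}(m)\}+\frac{C(c_1,\rho,S,\Sigma,B)}n ,\tag{1.3}$$
where $h$ is the Hellinger distance and $K$ the Kullback–Leibler information. This theorem underlies the bin selection rules of Birgé and Rozenholc (2006) and Rozenholc, Mildenberger and Gather (2010).

Later work has either kept assumptions of this kind, enlarged the penalty, or changed the estimator. Massart (2007, Chapter 7) obtains (1.3) with $c_2=2(1+1/c_1)$, still for densities bounded below. His general theorem based on bracketing entropy needs no such bound, but its penalty contains an unspecified constant and so does not cover AIC. Saumard and Navarro (2021) prove sharp Kullback–Leibler oracle inequalities for a correction of AIC, again for densities bounded below. The penalty of Aubert, Lehéricy and Reynaud-Bouret (2024), who allow dependent data, has extra logarithmic factors.

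Bounds that hold for every density, and have the smaller bias term $h^2(s,\mathcal S_m)$, are known for estimators built from robust tests: see Birgé (2006), Baraud and Birgé (2009), and Baraud, Birgé and Sart (2017). To our knowledge they were not known for the penalized likelihood histogram.

This paper improves (1.3) in two directions, without changing the estimator.

First, we prove a bound for every density and every countable family of partitions (Theorem 3.1). It holds as soon as
$$\mathrm{pen}(m)\ge\theta\,\psi_r(L_m)\frac{D_m}n\quad\text{for some }\theta>1 .$$
Here $r\ge0$ is any lower bound on the expected cell counts, and $\psi_r$ is defined from the Poisson distribution. The choice $r=0$ is always available. Large values of $r$ give back (1.3), with $c_2=2$ and half the leading constant. The threshold $\psi_r(L)$ is exact for every $r$ and $L$ (Theorem 3.3). For the family of all regular partitions, the penalty $cD_m/n$ works for every density when $c>\kappa_0=\psi_0(0)$. It is inconsistent at the uniform density when $c<\kappa_0$.

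Second, we show that
$$\mathbb E\,h^2(s,\tilde s)\le C\inf_{m\in\mathcal M}\{h^2(s,\mathcal S_m)+\mathrm{pen}(m)\}+\frac Cn$$
for every density in two standard cases. One is the family of all irregular partitions on a grid, with penalties that include those of Castellan (Theorem 3.4). The other is the family of dyadic regular partitions, with penalties that include AIC (Theorem 3.5). For non-nested regular partitions this inequality fails by a factor of at least order $\log n$ (Theorem 3.6). Hence the Kullback–Leibler bias in the general theorem cannot be replaced by the Hellinger bias.

Section 2 sets up the notation and studies $\psi_r$. The theorems are stated in Section 3. Section 4 provides the exponential bounds, and Section 5 the proofs.

## 2 The statistical framework

### 2.1 Histograms and loss functions

All partitions are finite and measurable, with cells of positive $\mu$-measure. We write $N(I)=nP_n(I)$ and $s_m=\sum_{I\in m}P(I)\mu(I)^{-1}\mathbb 1_I$. For densities $f$ and $g$,
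$$K(f,g)=\int f\log\frac fg\,d\mu,\qquad h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2d\mu .$$
The biases $K(s,\mathcal S_m)$ and $h^2(s,\mathcal S_m)$ are the infima over $\mathcal S_m$. The first equals $K(s,s_m)$.

For $x,\lambda\ge0$ put
$$d(x,\lambda)=x\log\frac x\lambda-x+\lambda,\qquad\Delta(x,\lambda)=(\sqrt x-\sqrt\lambda)^2,$$
with $d(0,\lambda)=\lambda$, and $d(x,0)=\infty$ for $x>0$. The inequality $\log y\le y-1$, applied to $y=\sqrt{\lambda/x}$, gives $\Delta\le d$. Both functions are convex and positively homogeneous, hence *subadditive* in the pair $(x,\lambda)$. For nonnegative integrable $f$ and $g$, the Cauchy–Schwarz inequality gives
$$\sum_{I\in m}\Delta\Big(\int_If\,d\mu,\int_Ig\,d\mu\Big)\le\int(\sqrt f-\sqrt g)^2d\mu.\tag{2.1}$$

For a nonnegative function $v$, not necessarily a density, let
$$\mathcal L(v)=\sum_{i=1}^n\log v(X_i)-n\int v\,d\mu .$$
If $v$ is constant on the cells of $m$, then
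$$\mathcal L(\hat s_m)-\mathcal L(v)=\sum_{I\in m}d\Big(N(I),\,n\int_Iv\,d\mu\Big)\ge n\int(\sqrt{\hat s_m}-\sqrt v)^2d\mu.\tag{2.2}$$

The selected partition $\hat m$ is any measurable maximizer of $\mathcal L(\hat s_m)-n\,\mathrm{pen}(m)$. We assume that one exists. This is automatic for finite families, and for regular partitions with a positive linear penalty.

The next lemma changes the second argument of $d$ at a cost measured by $\Delta$.

**Lemma 2.1.** *Let $\eta>0$ and $A\ge1$. There is a constant $C(\eta,A)$ such that, for all $x\ge0$ and $0\le\lambda\le A\nu$,*
$$d(x,\nu)\le(1+\eta)\,d(x,\lambda)+C(\eta,A)\,\Delta(\lambda,\nu).$$

*Proof.* When $\lambda=0$ any constant $C\ge1$ works. Otherwise let $y=\lambda/\nu$, so that $d(x,\nu)=d(x,\lambda)+x\log y-\lambda+\nu$. Use the convex duality bound $xz\le d(x,\lambda)+\lambda(e^z-1)$ with $z=\eta^{-1}\log y$. It gives
$$d(x,\nu)\le(1+\eta)d(x,\lambda)+\nu F(y),\qquad F(y)=\eta y^{1+1/\eta}-(1+\eta)y+1 .$$
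The function $F$ is continuous on $[0,A]$ and smooth near $1$, with $F(1)=F'(1)=0$. Hence $F(y)\le C(\sqrt y-1)^2$ on $[0,A]$. □

### 2.2 The Poisson deviance

Let $\Pi_\lambda$ be a Poisson variable with mean $\lambda>0$. Set $\xi_\lambda=d(\Pi_\lambda,\lambda)$ and $\varphi(t,\lambda)=\log\mathbb Ee^{t\xi_\lambda}$.

**Definition 2.2.** *For $r\ge0$ and $L\ge0$, let*
$$\kappa_r=\sup_{\lambda}\mathbb E\,\xi_\lambda,\qquad\varphi_r(t)=\sup_{\lambda}\varphi(t,\lambda),\qquad\psi_r(L)=\inf_{0<t<1}\frac{L+\varphi_r(t)}t,$$
*where the suprema are over positive $\lambda\ge r$.*

It is well known that $2\xi_\lambda$ departs from its chi-square limit when $\lambda$ is small; see for instance Bonamente (2020). Numerically $\kappa_0\approx0.580$, attained near $\lambda=1.34$. We shall only use the bounds proved below.

**Proposition 2.3.**

1. *$1/2\le\kappa_r\le\kappa_0$, and $0.57<\kappa_0<2/3$.*
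2. *$\kappa_r+L\le\psi_r(L)\le\kappa_r+2\sqrt{2L}+L$.*
3. *For each $\varepsilon>0$ there is $\tau\in(0,1/2)$ with the following property. For all $r$ and $L$, some $t\in[\tau,1-\tau]$ satisfies $L+\varphi_r(t)\le(1+\varepsilon)\,t\,\psi_r(L)$.*
4. *For each $\varepsilon>0$ there is $r$ such that $\psi_r(L)\le(1+\varepsilon)(\frac12+\sqrt L+L)$ for all $L$.*

*Proof.* The two Chernoff bounds for $\Pi_\lambda$ give $\mathbb P(\xi_\lambda>x)\le2e^{-x}$, so $\mathbb E\xi_\lambda^j\le2\,j!$. Jensen's inequality and the exponential series then yield
$$\kappa_r\le\frac{\varphi_r(t)}t\le\kappa_r+\frac{2t}{1-t},\qquad0<t<1.\tag{2.3}$$
Optimizing in $t$ proves part 2.

As $\lambda\to\infty$, $2\xi_\lambda$ converges in law to $\chi^2_1$. The tail bound gives uniform integrability. Thus $\mathbb E\xi_\lambda\to1/2$ and $\varphi(t,\lambda)\to-\frac12\log(1-t)$ for $0\le t<1$. In particular $\kappa_r\ge1/2$.

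Next, $\mathbb E\xi_\lambda=\lambda\,\mathbb E\log\big((\Pi_\lambda+1)/\lambda\big)$. At $\lambda=1$ this exceeds $e^{-1}\sum_{j=1}^5\log(j+1)/j!>0.57$. For the upper bound let $u=1/(1+\lambda)$, and apply $\log(1+y)\le y-y^2/2+y^3/3$ to $y=u(\Pi_\lambda-\lambda)$. Since $\lambda\log(1+1/\lambda)=1-\sum_{j\ge1}u^j/(j(j+1))$,
$$\mathbb E\xi_\lambda\le1-\frac u2-\frac{u^2}6-\frac{u^3}{12}-\frac{(1-u)^2}2+\frac{u(1-u)^2}3\le\frac12+\frac{5u}6-\frac{13u^2}{12}\le\frac12+\frac{25}{156}.$$
The last number is less than $2/3$, which proves part 1.

By convexity, $\varphi_r(t)/t$ is nondecreasing. Consider the quotient $(L+\varphi_r(t))/t$. Replacing $t>1-\tau$ by $1-\tau$ multiplies it by at most $1/(1-\tau)$. Replacing $t<\tau$ by $\tau$ adds at most $2\tau/(1-\tau)$, by (2.3). Since $\psi_r\ge1/2$, part 3 follows.

The same argument applies to $\bar\varphi(t)=t/2+t^2/(4(1-t))$, for which $\inf_t(L+\bar\varphi(t))/t=\frac12+\sqrt L+L$. As $r\to\infty$, the nondecreasing functions $\varphi_r$ converge pointwise to the continuous function $-\frac12\log(1-t)$, which is at most $\bar\varphi(t)$. The convergence is therefore uniform on $[\tau,1-\tau]$, and part 4 follows. □

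## 3 Model selection

Constants written $C(\cdot)$ depend only on the arguments shown. We write $\log_+x=\max(\log x,0)$.

### 3.1 General results

#### 3.1.1 The main theorem

**Theorem 3.1.** *Let $s$ be any density and $\mathcal M$ any countable family of partitions, with weights satisfying (1.1). Let $r\ge0$ be such that $nP(I)\ge r$ for all $I\in m\in\mathcal M$; this always holds with $r=0$. Let $\varepsilon>0$ and $0<\delta\le1$, and suppose that*
$$\mathrm{pen}(m)\ge\big[(1+\varepsilon)(1+\delta)\,\psi_r(L_m)+2\delta L_m\big]\frac{D_m}n\quad\text{for all }m\in\mathcal M.\tag{3.1}$$
*Then*
$$\mathbb E\,h^2(s,\tilde s)\le\frac1{2\delta}\Big[\inf_{m\in\mathcal M}\{K(s,\mathcal S_m)+\mathrm{pen}(m)\}+C(\varepsilon)\frac{1+\log_+\Sigma}n\Big].\tag{3.2}$$

Since $L\le\psi_r(L)$, any penalty with $\mathrm{pen}(m)\ge\theta\psi_r(L_m)D_m/n$ and $\theta>1$ satisfies (3.1), for some $\varepsilon$ and $\delta$ depending only on $\theta$. No constant in (3.2) depends on $s$.

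#### 3.1.2 Choice of the penalty

**Corollary 3.2.** *Suppose that (1.1) and (1.2) hold.*

*(a) If $c_1>\kappa_0$ and $c_2\ge8$, then (3.2) holds for every density and every family, with $\varepsilon$ and $\delta$ depending only on $c_1$.*

*(b) If $c_1>1/2$ and $c_2\ge2$, there is a number $r(c_1)$ such that, whenever all cells satisfy $nP(I)\ge r(c_1)$,*
$$\mathbb E\,h^2(s,\tilde s)\le\frac12\,\frac{(2c_1)^{1/5}}{(2c_1)^{1/5}-1}\inf_{m\in\mathcal M}\{K(s,\mathcal S_m)+\mathrm{pen}(m)\}+C(c_1)\frac{1+\log_+\Sigma}n .$$

*Proof.* Proposition 2.3 gives $\psi_0(L)\le\kappa_0(1+\sqrt{8L})^2$, which proves (a).

For (b) take $\delta=1-(2c_1)^{-1/5}$, so that $2c_1=(1-\delta)^{-5}\ge1+5\delta$. Choose $\varepsilon$ with $(1+\varepsilon)^2(1+\delta)\le1+3\delta$, and then $r$ as in part 4 of Proposition 2.3. Both $L$ and $\frac12+\sqrt L+L$ are at most $\frac12(1+\sqrt{2L})^2$. Hence (3.1) holds. □

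Part (b) contains (1.3). Indeed, Castellan's assumptions give $nP(I)\ge\rho B(\log n)^2\ge r(c_1)$ for $n\ge n_0(c_1,\rho,B)$. For smaller $n$ one has $h^2\le1\le n_0/n$.

As an example, let $\mathcal M$ consist of all regular partitions of $[0,1)$, with no limit on the number of cells. Since $\frac32\kappa_0<1$, AIC satisfies (3.1) with $r=0$, $\delta=1/2$, a small $\varepsilon$ and small constant weights. So there is an absolute constant $C$ such that, for every density and every $n$, AIC gives
$$\mathbb E\,h^2(s,\tilde s)\le\inf_m\Big\{K(s,\mathcal S_m)+\frac{D_m}n\Big\}+\frac Cn .$$

### 3.2 Lower bound for the penalty function

From now on, $[0,1)$ carries the Lebesgue measure, and intervals are closed on the left and open on the right.

**Theorem 3.3.** *Let $s=1$ on $[0,1)$ and $\mathrm{pen}(m)=cD_m/n$ with $c>0$.*

*(a) Let $r,L\ge0$ and $c<\psi_r(L)$. For every $R>0$ and all large $n$, there is a finite family $\mathcal M$ containing the trivial partition, with $nP(I)\ge r$ for all cells and $\sum_me^{-LD_m}\le2$, for which $\mathbb E\,h^2(s,\tilde s)\ge R/n$.*

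*(b) If $c<\kappa_0$ and $\mathcal M$ is the family of all regular partitions, then $\liminf_{n\to\infty}\mathbb E\,h^2(s,\tilde s)>0$.*

In both cases the infimum in (3.2) is zero, so no inequality of that form can hold, whatever the constants. Thus $\psi_r$ is the exact threshold for a theorem that knows the family only through $r$ and the weights. A particular family may tolerate a smaller penalty. Castellan (1999, Theorem 3.5) proved failure for $c<1/2$, and Birgé and Massart (2007) studied minimal penalties in Gaussian models.

### 3.3 Bounds with a Hellinger bias

#### 3.3.1 Irregular partitions

Let $\mathcal G$ be any set of $M$ points of $(0,1)$. For $T\subset\mathcal G$, let $m(T)$ be the partition of $[0,1)$ into intervals with cut points $T$. Let $\mathcal M=\{m(T):T\subset\mathcal G\}$. We take weights $L_m=L(D_m)$, so that
$$\Sigma=1+\sum_{D=1}^M\binom MDe^{-DL(D)} .$$

**Theorem 3.4.** *Let $\mathrm{pen}(m)=\pi(D_m)/n$, where $\pi$ is strictly increasing, $\pi(0)=0$ and $\pi(D)=D\,\ell(D)$ for $D\ge1$. Suppose that for some $\theta>1$ and $A\ge0$, and all $1\le D\le D'\le M$,*
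$$\ell(D)\ge\theta\,\psi_0(L(D)),\qquad0\le\ell(D)-\ell(D')\le A\log(D'/D).\tag{3.3}$$
*Then, for every density $s$,*
$$\mathbb E\,h^2(s,\tilde s)\le C(\theta,A)\Big[\inf_{m\in\mathcal M}\{h^2(s,\mathcal S_m)+\mathrm{pen}(m)\}+\frac{1+\log\Sigma}n\Big].$$

The first condition in (3.3) is that of the main theorem. The second asks that the penalty per dimension decrease slowly.

Both penalties proposed by Castellan for this family qualify when $n\ge3$. They have $\ell(D)=f(L(D))$ with $f(x)=c_1(1+\sqrt{12x})^2$ and $c_1>1/2$, where $L(D)=\log n$ or $L(D)=L+\log(eM/D)$ with $L>0$. For $x\ge1$ we have $f(x)\ge2c_1\psi_0(x)$ by Proposition 2.3, and $0<f'(x)<f(x)/x\le f(1)$ by concavity. So $\pi$ is strictly increasing, and (3.3) holds with $\theta=2c_1$ and $A=f(1)$.

#### 3.3.2 Regular partitions

**Theorem 3.5.** *Let $p\ge2$. Let $\mathcal M=\{m_0,m_1,\dots\}$ be a finite or infinite sequence of partitions of $\mathbb X$, each refining the previous one, such that $m_j$ has $p^j$ cells of equal measure. Let $\mathrm{pen}(m)=cD_m/n$ with $c>\kappa_0$. Then, for every density $s$,*
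$$\mathbb E\,h^2(s,\tilde s)\le C(c,p)\inf_{m\in\mathcal M}\Big\{h^2(s,\mathcal S_m)+\frac{|m|}n\Big\}.$$

This covers AIC on dyadic cubes in any dimension. The nesting cannot be dropped.

**Theorem 3.6.** *Let $\mathcal M$ be the family of regular partitions of $[0,1)$ with at most $M_n$ cells, where $\sqrt n\le M_n\le n$. Let $\mathrm{pen}(m)=cD_m/n$ with $c>\kappa_0$. For all large $n$ there is a density $s$ such that*
$$\mathbb E\,h^2(s,\tilde s)\ge\frac{\log n}{90}\inf_{m\in\mathcal M}\Big\{h^2(s,\mathcal S_m)+\frac{|m|}n\Big\}.$$

### 3.4 Adaptive properties

Consider AIC on all dyadic regular partitions of $[0,1)$. Since $s_{m_j}\to s$ in $\mathbb L^1$, Theorem 3.5 shows that $\tilde s$ is Hellinger consistent for every density. This includes $s(x)=1/(x\log^2(e/x))$, for which $K(s,\mathcal S_m)=\infty$ for all $m$.

Suppose now that, for some $0<\alpha\le1$ and all $0<y<1$,
$$\int_0^{1-y}\big(\sqrt{s(x+y)}-\sqrt{s(x)}\big)^2dx\le R^2y^{2\alpha}.$$
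If $f$ is the orthogonal projection of $\sqrt s$ on the step functions of a regular partition $m$, then $h^2(s,\mathcal S_m)\le1-\|f\|_2\le\|\sqrt s-f\|_2^2\le R^2|m|^{-2\alpha}$. Hence
$$\mathbb E\,h^2(s,\tilde s)\le C\big(R^{2/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}+n^{-1}\big),$$
with no upper or lower bound on $s$.

## 4 Exponential bounds

For a partition $m$, define
$$Z_m=\sum_{I\in m}d(N(I),nP(I))=nK(\hat s_m,s_m),\qquad R_m=\sum_{i=1}^n\log\frac{s_m}s(X_i),$$
and
$$W_m=Z_m+R_m=\sum_{i=1}^n\log\frac{\hat s_m}s(X_i),\qquad V_m=R_m-Z_m+2nh^2(s,\hat s_m).$$

Castellan's assumptions serve mainly to make $\hat s_m/s_m$ uniformly close to $1$, so that $Z_m$ can be replaced by a chi-square statistic. We work with $Z_m$ itself.

### 4.1 Study of $Z_m$

Exponential moments of $Z_m$ were bounded by Agrawal (2020) and by Guo and Richardson (2021). Here we need the exact growth rate in $|m|$, and a rough Poissonization is enough to obtain it.

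**Proposition 4.1.** *Suppose that $nP(I)\ge r$ for all $I\in m$. For $\eta,t\in(0,1)$,*
$$\mathbb E\,e^{(1-\eta)tZ_m}\le C(\eta)\,e^{|m|\varphi_r(t)} .$$

*Proof.* Extend the sample to an infinite sequence. Let $K_j$ be the Kullback–Leibler information between the cell frequencies of $X_1,\dots,X_j$ and the cell probabilities, with $K_0=0$. Thus $Z_m=nK_n$.

For $1\le j\le n$, the frequency vector of the $n$ observations is the average of those of its subsamples of size $j$. Convexity gives $\mathbb Ee^{aK_n}\le\mathbb Ee^{aK_j}$ for $a\ge0$. Hence $\mathbb Ee^{(1-\eta)tZ_m}\le\mathbb Ee^{tjK_j}$ whenever $(1-\eta)n\le j\le n$.

Let $\Pi$ be an independent Poisson variable with mean $n$. The cell counts $N'(I)$ of the first $\Pi$ observations are independent Poisson variables with means $nP(I)$, and
$$\sum_{I\in m}d(N'(I),nP(I))=\Pi K_\Pi+d(\Pi,n)\ge\Pi K_\Pi .$$
Cells of probability zero contribute nothing. Therefore
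$$\mathbb P\big((1-\eta)n\le\Pi\le n\big)\,\mathbb Ee^{(1-\eta)tZ_m}\le\mathbb Ee^{t\Pi K_\Pi}\le e^{|m|\varphi_r(t)} .$$
The probability on the left is positive for every $n$ and tends to $1/2$. It is thus bounded below by a positive function of $\eta$. □

### 4.2 The log-likelihood ratio

The next bounds are conditional versions of the affinity argument of Barron and Cover (1991), which also appears in Proposition 4.5 of Castellan (1999).

**Proposition 4.2.** *For $0\le t\le1$, $\ \mathbb Ee^{tW_m}\le\mathbb Ee^{tZ_m}$. Moreover $\mathbb Ee^{V_m/2}\le1$.*

*Proof.* Let $\mathbb E'$ denote expectation given the cell of each observation. This conditioning fixes $Z_m$ and $\hat s_m$. The observations remain independent, and one that lies in $I$ has density $s\mathbb 1_I/P(I)$. For such an observation $\mathbb E'[(s_m/s)(X_i)]\le1$. Hence $\mathbb E'e^{tR_m}\le1$ by Jensen's inequality, which gives the first claim.

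Let $\rho_I=P(I)^{-1}\int_I\sqrt{ss_m}\,d\mu$. The inequality between geometric and arithmetic means, with weights $P_n(I)$ on the nonempty cells, gives
$$\mathbb E'e^{(R_m-Z_m)/2}=\prod_I\Big(\rho_I\sqrt{\frac{P(I)}{P_n(I)}}\Big)^{N(I)}\le\Big(\sum_I\rho_I\sqrt{P(I)P_n(I)}\Big)^n .$$
The last sum equals $\int\sqrt{s\hat s_m}\,d\mu=1-h^2(s,\hat s_m)$. So the right side is at most $e^{-nh^2(s,\hat s_m)}$. □

### 4.3 A uniform bound

We shall use the following fact. If $\mathbb P(Y>x)\le Be^{-ax}$ for all $x\ge0$, then
$$\mathbb E\,Y_+\le(1+\log_+B)/a.\tag{4.1}$$

**Proposition 4.3.** *Let $(m_j)$ be a countable indexed family of partitions whose cells satisfy $nP(I)\ge r$. Let $D_j,L_j\ge0$ and $b_0\ge1$ be such that $|m_j|\le D_j+b_0$ and $\Sigma=\sum_je^{-L_jD_j}<\infty$. Then, for every $\varepsilon>0$,*
$$\mathbb E\sup_j\big(Z_{m_j}-(1+\varepsilon)\psi_r(L_j)D_j\big)_+\le C(\varepsilon)(b_0+\log_+\Sigma).$$
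*The same bound holds with $W_{m_j}$ in place of $Z_{m_j}$.*

*Proof.* Define $\eta$ by $(1-\eta)(1+\varepsilon)=1+\eta$. Part 3 of Proposition 2.3 gives $\tau=\tau(\eta)$ and $t_j\in[\tau,1-\tau]$ with $L_j+\varphi_r(t_j)\le(1+\eta)t_j\psi_r(L_j)$. By (2.3), $\varphi_r(t_j)\le3/\tau$. Markov's inequality and Proposition 4.1 yield
$$\mathbb P\big(Z_{m_j}>(1+\varepsilon)\psi_r(L_j)D_j+x\big)\le C(\eta)\,e^{3b_0/\tau}\,e^{-L_jD_j}\,e^{-(1-\eta)\tau x}.$$
Sum over $j$ and apply (4.1). By Proposition 4.2, the same argument applies to $W_{m_j}$. □

Suppose that $\mathcal M$ has at most one partition of each dimension, and let $c'>\kappa_0$. Taking $r=0$, a small $\varepsilon$ and small constant weights, we obtain a variable $Y\ge0$ such that
$$\max(Z_m,W_m)\le c'D_m+Y\ \text{ for all }m\in\mathcal M,\qquad\mathbb E\,Y\le C(c').\tag{4.2}$$

## 5 Proofs of the theorems

### 5.1 Proof of Theorem 3.1

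For every partition $m'$,
$$W_{m'}+2\delta nh^2(s,\hat s_{m'})=(1-\delta)W_{m'}+2\delta Z_{m'}+\delta V_{m'}.\tag{5.1}$$
Proposition 4.3, with $b_0=1$, controls the first two terms on the right. Their coefficients add up to $1+\delta$. For the third term, Proposition 4.2 gives $\mathbb P(V_{m'}>2L_{m'}D_{m'}+x)\le e^{-L_{m'}D_{m'}-x/2}$. By (4.1),
$$\mathbb E\sup_{m'}(V_{m'}-2L_{m'}D_{m'})_+\le2(1+\log_+\Sigma).$$
In view of (3.1), there is thus a variable $Y\ge0$ with $\mathbb EY\le C(\varepsilon)(1+\log_+\Sigma)$ such that
$$W_{m'}+2\delta nh^2(s,\hat s_{m'})\le n\,\mathrm{pen}(m')+Y\quad\text{for all }m'\in\mathcal M .$$

Take $m'=\hat m$, and fix $m$ with $K(s,s_m)<\infty$. The definition of $\hat m$ and the inequality $Z_m\ge0$ give
$$2\delta nh^2(s,\tilde s)\le n\,\mathrm{pen}(m)-W_m+Y\le n\,\mathrm{pen}(m)-R_m+Y .$$
Since $\mathbb E(-R_m)=nK(s,s_m)$, taking expectations proves (3.2). □

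### 5.2 Proof of Theorem 3.3

Here $s=1$, so $\hat m$ maximizes $Z_m-cD_m$.

**Part (a).** We first construct non-integer numbers $\lambda_1,\dots,\lambda_{D_0}>r$ with the following property. Let $\zeta$ be the sum of independent variables $\xi_{\lambda_1},\dots,\xi_{\lambda_{D_0}}$, and let $S_j$ be the sum of $j$ independent copies of $\zeta$. Put $D=jD_0$ and $J=\lfloor e^{LD}\rfloor$. Then
$$\mathbb P(S_j\le cD)^J\to0\quad\text{as }j\to\infty.\tag{5.2}$$
By Fatou's lemma, $\mathbb E\xi_\lambda$ and $\varphi(t,\lambda)$ are lower semicontinuous in their arguments. So the suprema in Definition 2.2 may be restricted to non-integer $\lambda>r$.

If $L=0$, then $c<\kappa_r$. Take $D_0=1$ and $\lambda_1$ with $\mathbb E\xi_{\lambda_1}>c$. Then (5.2) is the law of large numbers.

If $L>0$, fix $c'\in(c,\psi_r(L))$ and let $f_\lambda(t)=L+\varphi(t,\lambda)-c't$. We have $f_\lambda(0)>0$. Also $f_\lambda(1)=\infty$, because $\mathbb Ee^{\xi_\lambda}=\sum_i(i/e)^i/i!=\infty$. By the definition of $\psi_r$, the relatively open sets $\{f_\lambda>0\}$ therefore cover $[0,1]$. Extract a finite subcover, indexed by a set $F$ of values of $\lambda$.

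The open convex set of vectors $(y_\lambda)_{\lambda\in F}$ that strictly dominate $(f_\lambda(t))_{\lambda\in F}$ for some $t\in[0,1)$ does not contain the origin. A separating hyperplane gives weights $w_\lambda\ge0$ of sum $1$ such that $\sum_Fw_\lambda f_\lambda\ge0$ on $[0,1)$.

Choose an integer $q$ with $c(q+|F|)<c'q$. Form the list $\lambda_1,\dots,\lambda_{D_0}$ by repeating each $\lambda\in F$ exactly $\lceil qw_\lambda\rceil$ times. Then $q\le D_0\le q+|F|$, and we may fix $x\in(cD_0,c'q)$. For all $t\ge0$,
$$\log\mathbb Ee^{t\zeta}\ge\max\{0,\,q(c't-L)\}\ge\frac x{c'}(c't-L).$$
By Cramér's theorem,
$$\lim_{j\to\infty}\frac1j\log\mathbb P(S_j\ge jx)=-\sup_{t\ge0}\big(tx-\log\mathbb Ee^{t\zeta}\big)\ge-\frac{xL}{c'}>-LD_0 .$$
Hence $J\,\mathbb P(S_j>cD)\to\infty$, and (5.2) follows.

Now let $\gamma=\min_i\min_{k\in\mathbb N}\Delta(k,\lambda_i)$, which is positive because no $\lambda_i$ is an integer. Fix $j$ so large that the quantity in (5.2) is below $1/2$ and $\gamma D\ge4R$.

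For large $n$, choose $J$ groups of $D$ intervals, all $JD$ intervals being disjoint. In each group the lengths are $\lambda_1/n,\dots,\lambda_{D_0}/n$, each used $j$ times. A group and the complement of its union form a partition of dimension $D$. Let $\mathcal M$ consist of these $J$ partitions and the trivial one. The conditions on the cell probabilities and on the weights hold.

As $n\to\infty$, the $JD$ small counts converge in law to independent Poisson variables. The contribution of each large cell to $Z_m$ tends to zero in probability. So the $J$ statistics $Z_m$ converge jointly to independent copies of $S_j$. For large $n$, one of them exceeds $cD$ with probability at least $1/2$. In that case $\hat m$ is not trivial, and $2nh^2(s,\tilde s)\ge\gamma D\ge4R$. This proves (a).

**Part (b).** Choose $\lambda$ and $T<\infty$ with $\mathbb E(\xi_\lambda\wedge T)>c$. Let $m$ be the regular partition with $\lceil n/\lambda\rceil$ cells, and let
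$$Z'=\sum_{I\in m}\big[d(N(I),n/|m|)\wedge T\big]\le Z_m .$$
By Poisson convergence, $\mathbb EZ'/|m|\to\mathbb E(\xi_\lambda\wedge T)$. Changing one observation changes $Z'$ by at most $2T$, so $\operatorname{Var}Z'=O(n)$ by the Efron–Stein inequality. Hence, for some $\beta>0$ and with probability tending to one,
$$Z_{\hat m}\ge Z_m-cD_m\ge\beta n .$$
By (4.2) with $c'=1$, we get $|\hat m|\ge\beta n/2$ with probability tending to one.

On that event, $\tilde s$ vanishes on the set $E$ of points at distance more than $2/(\beta n)$ from the sample. Thus $2h^2(s,\tilde s)\ge\mu(E)$. Finally $\mathbb E\mu(E)\ge(1-4/(\beta n))^n\to e^{-4/\beta}$. □

### 5.3 Proof of Theorem 3.4

We regard the observations produced by the large values of $s$, relative to a fixed step function, as outliers. They have a strong effect only on a small set $U$. Outside $U$, comparing $\hat m$ with a coarser partition controls the overfitting. Comparing it with a finer partition controls the underfitting. The use of common refinements is borrowed from Baraud and Birgé (2009), and the covering argument for $U$ is that of the Hardy–Littlewood maximal inequality.

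Fix $m=m(T_m)$ and $u\in\mathcal S_m$. Set
$$H=nh^2(s,u),\qquad\Gamma=H+\pi(D_m)+1+\log\Sigma .$$
Call a nonnegative random variable a *remainder* if its expectation is at most $C(\theta,A)\Gamma$. We must show that $nh^2(s,\tilde s)$ is a remainder. Since $h^2\le1$, we may assume that $H\le n/16$. Fix $\eta\in(0,1)$, depending only on $\theta$, such that
$$(1+\eta)^2<(1-\eta)\theta.\tag{5.3}$$

• **Properties of the penalty.** As $\ell\ge1/2$, we have $D\le2\pi(D)$. As $\pi$ increases and $\ell$ does not,
$$\pi(D'')\le\pi(D)+\pi(D')\quad\text{whenever }D''\le D+D'.\tag{5.4}$$
For $a,b\ge1$ with $a+b\le M$, condition (3.3) gives
$$\pi(a)+\pi(b)-\pi(a+b)\le A\big[a\log(1+b/a)+b\log(1+a/b)\big]\le A\big[\beta b+a\log(1/\beta)+a\big]$$
for any $\beta\in(0,1]$. Taking $\beta$ small, we obtain
$$\pi(a+b)-\pi(a)\ge(1-\eta)\pi(b)-C(\theta,A)\,a.\tag{5.5}$$
This also holds when $a=0$ or $b=0$.

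• **Splitting the sample.** Let $q=s\wedge4u$ and $\sigma=1-\int q\,d\mu$. Where $s>4u$ we have $s\le4(\sqrt s-\sqrt u)^2$. Hence $\sigma\le8H/n\le1/2$.

Using auxiliary randomness, independently mark each $X_i$ as *ordinary* with probability $(q/s)(X_i)$, and as *exceptional* otherwise. Let $N_0$ and $N_1$ be the corresponding counting measures, so that $N=N_0+N_1$. The number $k$ of exceptional points satisfies $\mathbb Ek\le8H$, so it is a remainder.

Let $\mathcal F$ be generated by the marks and the values of the exceptional points. Given $\mathcal F$, the ordinary points form a sample of size $n-k$ from the density $q/(1-\sigma)$. Define
$$\lambda(I)=\mathbb E[N_0(I)\mid\mathcal F]=\frac{n-k}{1-\sigma}\int_Iq\,d\mu,\qquad\nu(I)=n\int_Iu\,d\mu .$$
Then $\lambda\le8\nu$. Also $|\sqrt q-\sqrt u|\le|\sqrt s-\sqrt u|$. By (2.1) and the bound $\Delta(x,y)\le|x-y|$, every partition $m'$ satisfies
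$$\sum_{I\in m'}\Delta(\lambda(I),\nu(I))\le2\Delta\big(n-k,n(1-\sigma)\big)+4H\le2k+20H.\tag{5.6}$$

• **The set $U$.** Call an interval $I$ with endpoints in $\mathcal G\cup\{0,1\}$ *heavy* if $N_1(I)>\nu(I)$. Let $U$ be the union of the heavy intervals. This set is $\mathcal F$-measurable. Each of its connected components contains an exceptional point, so there are at most $k$ components.

A minimal family of heavy intervals with union $U$ covers each point at most twice. Hence
$$\nu(U)\le2k,\qquad\lambda(U)\le16k,\qquad\mathbb E[N(U)\mid\mathcal F]\le17k.\tag{5.7}$$
In particular $\nu(U)$ and $N(U)$ are remainders.

Write $\hat m=m(\hat T)$, let $\overline U$ be the closure of $U$, and set
$$T=\hat T\setminus(T_m\cup\overline U),\qquad b=|T|,\qquad a=|\hat T|-b .$$
The partition $\hat m$ has no two adjacent empty cells, since merging them would lower the penalty and leave the histogram unchanged. So each cut of $\hat m$ borders a nonempty cell. Let $J$ be a component of $U$. All cuts of $\hat m$ in $\overline J$, except the first and the last, border only cells contained in $J$. There are thus at most $2+2N(J)$ cuts in $\overline J$. It follows that $a\le D_m+2k+2N(U)$, so $a$ is a remainder.

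Let $m^+=m(\hat T\cup T_m)$. Let $\mathcal I$ be the set of cells of $m^+$ that are not contained in $U$, and put
$$Q=\sum_{I\in\mathcal I}d(N(I),\nu(I)).$$
We now bound $Q$ from above and from below in terms of $\pi(b)$.

• **Upper bound for $Q$.** A cell $I\in\mathcal I$ is not heavy, so $\lambda(I)+N_1(I)\le9\nu(I)$. Lemma 2.1, followed by subadditivity, gives
$$\begin{aligned}d(N(I),\nu(I))&\le(1+\eta)\,d\big(N_0(I)+N_1(I),\lambda(I)+N_1(I)\big)+C\Delta\big(\lambda(I)+N_1(I),\nu(I)\big)\\&\le(1+\eta)\,d(N_0(I),\lambda(I))+C\big[\Delta(\lambda(I),\nu(I))+N_1(I)\big].\end{aligned}\tag{5.8}$$
By (5.6), the sum of the last brackets over $\mathcal I$ is a remainder.

Next, split each $I\in\mathcal I$ at the endpoints of the components of $U$. By subadditivity, this can only increase the sum of the terms $d(N_0(\cdot),\lambda(\cdot))$. There are two kinds of pieces.

*Pieces outside $U$.* Let $B$ consist of $T_m$ and of those endpoints of components of $U$ that lie in $(0,1)$. Then $B$ is $\mathcal F$-measurable and $|B|\le D_m+2k$. The pieces outside $U$ are distinct cells of $m(B\cup T)$.

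Apply Proposition 4.3, conditionally on $\mathcal F$, to the ordinary sample and to the partitions $m(B\cup T')$ indexed by $T'\subset\mathcal G$. We take $r=0$, $D_{T'}=|T'|$, $L_{T'}=L(|T'|)$ and $b_0=|B|+1$. (If $k=n$, all the terms vanish.) By (3.3), these pieces contribute at most $(1+\eta)\pi(b)/\theta$ plus a remainder.

*Pieces inside $U$.* No $I\in\mathcal I$ is contained in a component $J$. So $J$ contains at most two pieces, one an initial segment of $J$ and the other a final segment.

Let $G$ be the maximum of $N_0(J')/\lambda(J')$ over the initial grid segments $J'$ of $J$, with $0/0=0$. Given $\mathcal F$, as $J'$ decreases among the segments with $\lambda(J')>0$, these ratios form a nonnegative martingale of mean one. Hence $\mathbb P(G\ge y\mid\mathcal F)\le1/y$, as in Daniels (1945), and $\mathbb E[(\log_+G)^2\mid\mathcal F]\le2$. Moreover
$$d(N_0(J'),\lambda(J'))\le N_0(J)\log_+G+\lambda(J),\qquad\mathbb E[N_0(J)^2\mid\mathcal F]\le(\lambda(J)+1)^2 .$$
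By the Cauchy–Schwarz inequality, the maximum of $d(N_0(J'),\lambda(J'))$ over initial segments has conditional mean at most $3(\lambda(J)+1)$. The same holds for final segments. Summing over the components and using (5.7), we see that these pieces contribute a remainder.

Returning to (5.8), we conclude that $Q$ is almost surely finite and that, for some remainder $Y_1$,
$$Q\le\frac{(1+\eta)^2}\theta\,\pi(b)+Y_1.\tag{5.9}$$

• **Lower bound for $Q$.** Let $v=u$ on the cells of $\mathcal I$, and $v=\hat s_{m^+}$ on the other cells of $m^+$. By (2.2), $\mathcal L(\hat s_{m^+})-\mathcal L(v)=Q$.

A point of $T$ lies outside $\overline U$, so both adjacent cells of $m^+$ belong to $\mathcal I$. It also lies outside $T_m$, so $u$ does not jump there. Therefore $v$ is constant on the cells of $m^-=m((\hat T\setminus T)\cup T_m)$. The definition of $\hat m$ and (2.2) give
$$\pi(a+b)-\pi(D_{m^-})\le\mathcal L(\hat s_{\hat m})-\mathcal L(\hat s_{m^-})\le\mathcal L(\hat s_{m^+})-\mathcal L(v)=Q .$$
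By (5.4), $\pi(D_{m^-})\le\pi(a)+\pi(D_m)$. So (5.5) yields
$$(1-\eta)\pi(b)\le Q+Y_2\tag{5.10}$$
for some remainder $Y_2$.

• **Conclusion.** Inequalities (5.3), (5.9) and (5.10) show that $Q$ is a remainder. Since $\Delta\le d$ and $\Delta(x,y)\le x+y$,
$$2nh^2(u,\hat s_{m^+})=\sum_{I\in m^+}\Delta(N(I),\nu(I))\le Q+N(U)+\nu(U).$$
Also, by (2.2), the definition of $\hat m$ and (5.4),
$$2nh^2(\hat s_{m^+},\tilde s)\le\mathcal L(\hat s_{m^+})-\mathcal L(\hat s_{\hat m})\le\pi(D_{m^+})-\pi(D_{\hat m})\le\pi(D_m).$$
The triangle inequality through $u$ and $\hat s_{m^+}$ shows that $nh^2(s,\tilde s)$ is a remainder. Taking the infimum over $u$ and $m$ ends the proof. □

### 5.4 Proof of Theorem 3.5

Choose $c'\in(\kappa_0,c)$, $\eta>0$ and an integer $l\ge1$ such that $(1+\eta)c'<c(1-p^{-l})$. Let $Y$ be as in (4.2). Fix $j$ and $u\in\mathcal S_{m_j}$. By (2.1),
$$h(s_{m_{j'}},u)\le h(s,u)\quad\text{for all }j'\ge j.\tag{5.11}$$

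Write $\hat m=m_{\hat\jmath}$ and $i=\max(j,\hat\jmath)$. By (2.2), the definition of $\hat m$ and (4.2),
$$2nh^2(\hat s_{m_i},\tilde s)\le cp^j,\qquad2nh^2(\hat s_{m_i},s_{m_i})\le Z_{m_i}\le c'p^i+Y .$$
By (5.11), $h(s_{m_i},s)\le2h(s,u)$. It is therefore enough to prove that
$$p^i\le C(c,p)\big[p^j+nh^2(s,u)+Y\big].\tag{5.12}$$

This is clear if $i<j+l$. Otherwise $i=\hat\jmath$, and we compare $m_i$ with $m_{i-l}$. Since $s_{m_i}\le p^ls_{m_{i-l}}$, identity (2.2) and Lemma 2.1 give
$$\begin{aligned}c(1-p^{-l})p^i&\le\mathcal L(\hat s_{m_i})-\mathcal L(\hat s_{m_{i-l}})\le\mathcal L(\hat s_{m_i})-\mathcal L(s_{m_{i-l}})\\&\le(1+\eta)Z_{m_i}+2C(\eta,p^l)\,nh^2(s_{m_i},s_{m_{i-l}})\\&\le(1+\eta)(c'p^i+Y)+8C(\eta,p^l)\,nh^2(s,u).\end{aligned}$$
The last line uses (5.11) twice. By the choice of $c'$, $\eta$ and $l$, inequality (5.12) follows. □

### 5.5 Proof of Theorem 3.6

Let $k=\lfloor\sqrt{n/\log n}\rfloor$, so that $n/k\sim2k\log k$. Put
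$$\sigma=\frac{16k}n,\qquad u=(k+1)\mathbb 1_{[0,\frac1{k+1})},\qquad J=\Big[\frac1k-\frac1{kn},\frac1k\Big),\qquad s=(1-\sigma)u+\sigma kn\,\mathbb 1_J .$$
Then $h^2(s,u)\le\sigma$. The regular partition with $k+1$ cells shows that
$$\inf_{m\in\mathcal M}\Big\{h^2(s,\mathcal S_m)+\frac{|m|}n\Big\}\le\frac{18k}n\le\frac{18}{k\log n}.\tag{5.13}$$

A fraction with denominator at most $n$ either equals $1/k$ or differs from it by at least $1/(kn)$. So $J$ lies in a single cell $I$ of $\hat m$. Let $v$ be the value of $\tilde s$ on $I$.

Fix $c'\in(\kappa_0,c)$. Given which observations fall in $J$, the others form a sample from $u$. Applying (4.2) to that sample, we get
$$\sum_{X_i\notin J}\log\tilde s(X_i)\le(n-N(J))\log(k+1)+c'D_{\hat m}+Y,\qquad\mathbb EY\le C(c').$$
We work on the event where $Y\le k$ and $8k\le N(J)\le32k$. Its probability tends to one.

The regular histogram with $k$ cells equals $k\mathbb 1_{[0,1/k)}$ and has log-likelihood $n\log k$. Comparing it with $\tilde s$ gives
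$$N(J)\log\frac{k+1}v+(c-c')D_{\hat m}\le\frac nk+(c+1)k=(2+o(1))\,k\log k.\tag{5.14}$$
It follows that $\log((k+1)/v)\le(\frac14+o(1))\log k$, so $v\ge\sqrt k$ for large $n$. Since $v\le|\hat m|\le n$, (5.14) also gives $|\hat m|\le C(c)\,k\log k$.

If at least half of $I$ lies outside the support of $u$, then for large $n$
$$2h^2(u,\tilde s)\ge\frac v{2|\hat m|}\ge\frac1{2k}.$$
Otherwise $I$ contains the gap $[\frac1{k+1},\frac1k)$, together with a part of the support of $u$ that is at least as long. In that case
$$2h^2(u,\tilde s)\ge\frac{v+(\sqrt{k+1}-\sqrt v)^2}{k(k+1)}\ge\frac1{2k}.$$

In both cases $h(s,\tilde s)\ge1/(2\sqrt k)-\sqrt\sigma$, and $\sigma=o(1/k)$. Hence $\mathbb E\,h^2(s,\tilde s)\ge1/(5k)$ for large $n$. Together with (5.13), this proves the theorem. □
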